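\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\thh}{\hat{\btheta}}
\newcommand{\Lstar}{L(\btheta^*)}
\newcommand{\yb}{\bar y}
\newcommand{\epsb}{\bar\epsilon}
\newcommand{\newth}[1]{\btheta_{\mathrm{new}}(#1)}
\newtheorem{theorem}{Theorem}
\newcommand{\proofpart}[1]{\par\smallskip\noindent\textbf{#1}\par\nobreak\noindent\ignorespaces}

\title{Blind Random Search with Noisy Measurements:\\
A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind random search can be run on noisy loss measurements if the measurements
are averaged and a candidate must win by a vanishing threshold. Zhou and Spall
showed that the suboptimality gap of such an algorithm, suitably scaled, has a
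Weibull limit in high dimensions and an almost sure upper bound in low
dimensions. We give a short, self-contained proof of their theorem, with the
same assumptions and constants. It rests on one pathwise inequality and on how
often the gap of a candidate falls below a fixed multiple of the threshold. In
high dimensions this happens finitely often, so the noisy search is almost
surely asymptotic to the noise-free search on the same candidates. This is
stronger than the Weibull limit. In low dimensions it happens in every late
block of a geometric partition of the iterations, which gives the upper bound.
\end{abstract}

\section{Introduction}

When a loss function can be measured but its gradient cannot, an elementary way
to minimize it is to sample points independently and keep the best one. This is
blind random search \cite[Chap.~2]{spall2003}. With exact measurements, the
loss it attains is a minimum of independent random variables, and D\'orea
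\cite{dorea1986} derived its Weibull limit. With noise, the search can discard
a better point or accept a worse one, and that description is lost.

Averaging is the usual remedy. Devroye and Krzy\.zak \cite{devroye2002} study
the convergence of several noisy random search methods. Chia and Glynn
\cite{chia2013} find limit laws when all candidates receive equally many
measurements. Zhou and Jiang \cite{zhoujiang2026} combine a running average at
the current estimate with a vanishing acceptance threshold, and prove almost
sure convergence. Building on that result, Zhou and Spall
\cite[Thm.~2]{zhouspall2026} obtain rates for the same algorithm in a
high-dimensional and a low-dimensional regime. Their proof, the only one we
know, compares the algorithm with the best candidate in a deterministic window
of iterations. The window is tuned separately for each regime.

This paper proves the rate theorem without tuned windows. The main observation
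is that, in high dimensions, the threshold is almost surely negligible relative
to the gap of \emph{every} late candidate. In particular, it is negligible for
the best candidate, whenever that candidate was drawn. The noise therefore
changes the gap of the search only by a factor tending to one, and the Weibull
limit is inherited from the noise-free case. The observation amounts to the
convergence of one series. The series diverges exactly in low dimensions, and
there its block sums give the other rate. No result of
\cite{zhoujiang2026,zhouspall2026} is assumed. We use only the Chernoff bound,
the first Borel--Cantelli lemma, the strong law of large numbers, and Slutsky's
theorem.

Section~II recalls the algorithm. Section~III contains the assumptions, the
theorems, and their complete proofs. Section~IV compares the argument with the
earlier ones, and Section~V concludes.

\section{The Algorithm}

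A loss $L$ on $\Theta\subseteq\R^p$ is observed through measurements
$y(\btheta)=L(\btheta)+\epsilon$. The algorithm of
\cite{zhoujiang2026,zhouspall2026} uses an integer $k_0\ge1$ and the thresholds
\[
 \tau_k:=c\sigma\sqrt{\frac{\log(k+1)}{k}},\qquad c>2\sqrt2,
\]
where $\sigma$ is the noise scale in A2 below.

\begin{enumerate}
\item \textbf{Initialization:} Choose $\thh_{k_0}\in\Theta$, measure the loss
there $k_0$ times, and store the average $\yb(\thh_{k_0})$.
\item \textbf{Search step (iteration $k=k_0,k_0+1,\ldots$):} Draw a candidate
$\newth{k+1}\in\Theta$ and let $\yb(\newth{k+1})$ be the average of $k+1$ fresh
measurements there. The acceptance test is
\begin{equation}\label{eq:accept}
 \yb(\newth{k+1})<\yb(\thh_k)-\tau_k.
\end{equation}
\begin{itemize}
\item \emph{If accepted:} the candidate and its average become $\thh_{k+1}$ and
$\yb(\thh_{k+1})$.
\item \emph{If rejected:} $\thh_{k+1}=\thh_k$. This point is measured once
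more, and $\yb(\thh_{k+1})$ is the average of its $k+1$ measurements.
\end{itemize}
\end{enumerate}

\section{Almost Sure Convergence and Rates}

Fix a global minimizer $\btheta^*$ of $L$. The suboptimality gaps of the
current estimate, of the candidate at iteration $k$, and of the best earlier
candidate are
\[
 \begin{gathered}
 G_k:=L(\thh_k)-\Lstar,\\
 X_k:=L(\newth{k+1})-\Lstar,\qquad
 M_k:=\min_{k_0\le j<k}X_j.
 \end{gathered}
\]
Apart from the initial point, $M_k$ is the gap that noise-free search would
reach on the same candidates. The assumptions are those of
\cite{zhouspall2026}.

\smallskip\noindent
\textbf{A1} \emph{(Separation of the minimizer).} For each $r>0$,
\[
 \inf\{L(\btheta):\btheta\in\Theta,\ \|\btheta-\btheta^*\|\ge r\}>\Lstar.
\]

\noindent
\textbf{A2} \emph{(Noise).} Each measurement carries a fresh independent copy
of a centered random variable $\epsilon$ with
$\E[e^{\lambda\epsilon}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
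That is, the noise is sub-Gaussian with variance proxy $\sigma^2$.

\smallskip\noindent
\textbf{A3} \emph{(Reachability).} The candidates have prescribed distributions
and are independent of one another and of the noise. For each $\eta>0$,
$\inf_k\Prob(X_k<\eta)>0$.

\smallskip\noindent
\textbf{A4.} The following hold for some $\gamma,\mu,a,\eta_0>0$.

\emph{(i) Local growth.} If $\btheta\in\Theta$ and $L(\btheta)-\Lstar<\eta_0$,
then $L(\btheta)-\Lstar\ge\mu\|\btheta-\btheta^*\|^\gamma$.

\emph{(ii) Sampling distribution.} The candidates are identically distributed,
and $\Prob(X_k<\eta)\sim a\eta^{p/\gamma}$ as $\eta\downarrow0$.

\smallskip
We begin with convergence, because its proof supplies the inequality
\eqref{eq:key} from which the rates follow.

\begin{theorem}[Almost sure convergence \cite{zhoujiang2026}]\label{thm:as}
Under A1--A3, almost surely $G_k\to0$, $\yb(\thh_k)\to\Lstar$, and
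$\thh_k\to\btheta^*$.
\end{theorem}

\begin{proof}
The union bound in Part~I is due to Zhou and Jiang
\cite[Sec.~3]{zhoujiang2026}. We apply it to a table of noise terms drawn in
advance, a device familiar from bandit theory \cite[Sec.~4.6]{lattimore2020}.
The two cases in Part~II also appear in the derivation of
\cite[eq.~(15)]{zhouspall2026}.

\proofpart{Part I: The noise}
Give the initial point the label $k_0$, and give $\newth{j}$ the label $j$.
Take an i.i.d.\ table $(\epsilon_{j,i})_{j\ge k_0,\,i\ge1}$ of copies of
$\epsilon$, independent of these points. Let $\epsilon_{j,i}$ be the noise in
the $i$th measurement at the point labeled $j$. Each measurement reads an
unused entry whose position is determined by the past, so the algorithm has its
original law.

Let $\epsb_{j,n}$ be the average of the first $n$ entries of row $j$. In
\eqref{eq:accept}, the noise on the left is $\epsb_{k+1,k+1}$, and the noise on
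the right is $\epsb_{j,k}$ for some random $j\le k$. For each fixed $j\le k$,
the difference of these independent averages has variance proxy $2\sigma^2/k$.
The Chernoff bound for variance proxy $v$ is
$\Prob(|Z|>t)\le2e^{-t^2/(2v)}$ \cite[Sec.~2.1]{wainwright2019}. Hence
\[
 \Prob\Bigl(\max_{k_0\le j\le k}|\epsb_{k+1,k+1}-\epsb_{j,k}|>\tau_k\Bigr)
 \le\frac{2k}{(k+1)^{c^2/4}}.
\]
(For $\sigma=0$ the left side is zero.) The bound is summable because $c^2>8$.
By Borel--Cantelli, there is almost surely a finite $J\ge k_0$ with
\begin{equation}\label{eq:noise}
 \max_{k_0\le j\le k}|\epsb_{k+1,k+1}-\epsb_{j,k}|\le\tau_k
 \quad\text{for all }k\ge J.
\end{equation}

\proofpart{Part II: A pathwise inequality}
Let $k\ge J$. By \eqref{eq:accept} and \eqref{eq:noise}, an acceptance gives
$G_{k+1}=X_k<G_k$, and a rejection gives $G_{k+1}=G_k\le X_k+2\tau_k$. In both
cases $G_{k+1}\le\min\{G_k,\,X_k+2\tau_k\}$. Therefore
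\begin{equation}\label{eq:key}
 G_k\le X_j+2\tau_j\qquad\text{whenever }J\le j<k.
\end{equation}

\proofpart{Part III: Convergence}
By A3, $\Prob(X_j\ge\eta\text{ for all }j\ge m)=0$ for every $\eta>0$ and
$m\ge k_0$. Thus $\liminf_jX_j=0$ a.s. Since $\tau_j\to0$, \eqref{eq:key} gives
$G_k\to0$, and A1 gives $\thh_k\to\btheta^*$. Finally, \eqref{eq:noise} and the
strong law for row $k_0$ give
$|\yb(\thh_k)-L(\thh_k)|\le|\epsb_{k_0,k}|+2\tau_k\to0$ a.s.
\end{proof}

The next statement is the main theorem of Zhou and Spall.

\begin{theorem}[Convergence rates \cite{zhouspall2026}]\label{thm:rates}
Assume A1--A4, $\sigma>0$, and $G_{k_0}>0$ a.s.

\smallskip\noindent
\emph{(i) Suboptimality gap.} For $p>2\gamma$,
\begin{equation}\label{eq:weibull}
 (ak)^{\gamma/p}G_k\xrightarrow{\mathrm d}W,
\end{equation}
where $\Prob(W>t)=e^{-t^{p/\gamma}}$ for $t\ge0$. For $p\le2\gamma$,
\begin{equation}\label{eq:upper}
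 \limsup_{k\to\infty}\frac{G_k}{\sqrt{\log k/k}}\le2c\sigma\quad\text{a.s.}
\end{equation}

\noindent
\emph{(ii) Distance to the minimizer.} For $p>2\gamma$ and $t>0$,
\begin{equation}\label{eq:dist-high}
 \limsup_{k\to\infty}\Prob\bigl((ak)^{1/p}\|\thh_k-\btheta^*\|>t\bigr)
 \le e^{-\mu^{p/\gamma}t^p}.
\end{equation}
For $p\le2\gamma$,
\begin{equation}\label{eq:dist-low}
 \limsup_{k\to\infty}\frac{\|\thh_k-\btheta^*\|}{(\log k/k)^{1/(2\gamma)}}
 \le\Bigl(\frac{2c\sigma}{\mu}\Bigr)^{1/\gamma}\quad\text{a.s.}
\end{equation}
\end{theorem}

For $p>2\gamma$ we prove more, namely that $G_k/M_k\to1$ a.s. The limit law of
$M_k$ is the noise-free one of D\'orea \cite{dorea1986} and is rederived below.
Series tests and blocking are classical tools for sample extremes; see, e.g.,
\cite{robbins1972}.

\begin{proof}
For $u>0$, call iteration $j$ a \emph{$u$-hit} if $X_j<u\tau_j$. These events
are independent across $j$. By A4(ii), their probabilities $q_j$ satisfy
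\begin{equation}\label{eq:hit}
 q_j\sim a(uc\sigma)^{p/\gamma}\Bigl(\frac{\log j}{j}\Bigr)^{p/(2\gamma)}.
\end{equation}

\proofpart{Part I: Finitely many hits when $p>2\gamma$}
Here $\sum_jq_j<\infty$. Borel--Cantelli with $u=1,2,\ldots$ gives
$X_j/\tau_j\to\infty$ a.s. Let $j(k)<k$ be an index with $X_{j(k)}=M_k$. The
$X_j$ are a.s.\ positive by A4(ii), and $\liminf_jX_j=0$, so $j(k)\to\infty$.
Since $G_k\to0$ and $G_{k_0}>0$, the current estimate is eventually one of the
candidates, so $G_k\ge M_k$. Taking $j=j(k)$ in \eqref{eq:key} gives, for large
$k$,
\begin{equation}\label{eq:ratio}
 1\le\frac{G_k}{M_k}\le1+\frac{2\tau_{j(k)}}{X_{j(k)}}\longrightarrow1
 \quad\text{a.s.}
\end{equation}
For $t>0$, independence and A4(ii) give
\[
 \Prob\bigl((ak)^{\gamma/p}M_k\ge t\bigr)
 =\Bigl(1-\frac{t^{p/\gamma}+o(1)}{k}\Bigr)^{k-k_0},
\]
which tends to $e^{-t^{p/\gamma}}$. Now \eqref{eq:weibull} follows from
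\eqref{eq:ratio} by Slutsky's theorem.

\proofpart{Part II: A hit in every late block when $p\le2\gamma$}
Fix $u>0$, put $\rho=1+u$, and let $I_n$ be the set of integers in
$[\rho^n,\rho^{n+1})$. The exponent in \eqref{eq:hit} is now at most one. So
there is a $b>0$ such that, for large $n$ and all $j\in I_n$,
\[
 q_j\ge b\,\frac{\log j}{j}\ge\frac{bn\log\rho}{\rho^{n+1}}.
\]
Since $|I_n|\sim u\rho^n$, we have $\sum_{j\in I_n}q_j\ge b'n$ for some $b'>0$
and all large $n$. The probability that $I_n$ contains no $u$-hit is then
$\prod_{j\in I_n}(1-q_j)\le e^{-b'n}$. By Borel--Cantelli, almost surely all
but finitely many blocks contain a $u$-hit.

For large $k$, choose a $u$-hit $j$ in the block preceding that of $k$. Then
$J\le j<k\le\rho^2j$, so $\tau_j\le\sqrt{k/j}\,\tau_k\le\rho\tau_k$. By
\eqref{eq:key},
\[
 G_k\le(2+u)\tau_j\le(2+u)(1+u)\tau_k.
\]
Taking $u=1,1/2,1/3,\ldots$ gives $\limsup_kG_k/\tau_k\le2$ a.s., which is
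\eqref{eq:upper}.

\proofpart{Part III: Distance to the minimizer}
By A4(i), $\|\thh_k-\btheta^*\|\le(G_k/\mu)^{1/\gamma}$ whenever $G_k<\eta_0$,
and hence a.s.\ for all large $k$. Thus \eqref{eq:upper} implies
\eqref{eq:dist-low}. Likewise, the probability in \eqref{eq:dist-high} is at
most
\[
 \Prob\bigl((ak)^{\gamma/p}G_k>\mu t^\gamma\bigr)+\Prob(G_k\ge\eta_0),
\]
which tends to $e^{-\mu^{p/\gamma}t^p}$ by \eqref{eq:weibull}.
\end{proof}

\section{Comparison with the Earlier Proofs}

Nothing in this section is needed for Theorems~\ref{thm:as}
and~\ref{thm:rates}.

\subsection{Steps that are removed}

\noindent\emph{High dimensions.}
In \cite{zhouspall2026}, the threshold $\tau_j$ in \eqref{eq:key} is replaced
by its largest value $\tau_m$ on a window $m\le j<k$. The cutoff must be small
enough to retain most candidates and large enough to make $\tau_m$ negligible,
which leads to $m=\lfloor k/\log k\rfloor$. Limit laws are found for two
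minima, and three errors are controlled separately: the initial point, the
scaled threshold, and the event that the noise bound has not yet taken effect
at time $m$. Here each threshold is compared with the gap of its own candidate.
There is no cutoff and only one minimum, and \eqref{eq:ratio} replaces the
error estimates.

\smallskip\noindent\emph{Low dimensions.}
The proof in \cite{zhouspall2026} also applies Borel--Cantelli to blocks. It
uses a subsequence $k_n=\lceil e^{\sqrt n}\rceil$ together with windows of
length $\lceil k_n/\sqrt{\log k_n}\rceil$. These are balanced so that two
ratios tend to one while the failure probabilities remain summable. Here the
blocks are geometric, and their ratio is sent to one only at the end, so
nothing has to be balanced.

\smallskip\noindent\emph{Convergence.}
The rate proof in \cite{zhouspall2026} depends on the eight-part convergence
proof in \cite{zhoujiang2026}. That proof splits the stored average into
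measurements taken before and after acceptance, and later shows that the search
enters and stays in each sublevel set. The table makes the first step
unnecessary, and \eqref{eq:key} replaces the second. The passage from gaps to
distances is the same as in \cite{zhouspall2026}.

\subsection{The boundary between the regimes}

Under the hypotheses of Theorem~\ref{thm:rates}, the limit $G_k/M_k\to1$ holds
only for $p>2\gamma$. To see this, fix $c'\in(2\sqrt2,c)$. The proof of
\eqref{eq:noise} remains valid with $(c'/c)\tau_k$ in place of $\tau_k$, so a
late acceptance at iteration $k$ forces $G_k>(1-c'/c)\tau_k$. There are
infinitely many acceptances, because $G_k$ is positive and tends to zero.
Letting $c'\downarrow2\sqrt2$ along a sequence gives
\[
 \limsup_{k\to\infty}\frac{G_k}{\sqrt{\log k/k}}\ge(c-2\sqrt2)\sigma>0
 \quad\text{a.s.}
\]
Thus the order in \eqref{eq:upper} cannot be improved. For $p\le2\gamma$, the
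hit chosen in Part~II of the last proof gives $M_k\le u(1+u)\tau_k$ for large
$k$. Hence $M_k/\tau_k\to0$, and $\limsup_kG_k/M_k=\infty$ a.s.

\section{Conclusions}

Almost sure convergence and both rates for noisy blind random search follow
from the inequality $G_k\le X_j+2\tau_j$ by choosing $j$. Any late candidate
with a small gap gives convergence. The best candidate gives the
high-dimensional rate, and a recent hit gives the low-dimensional rate. The two
regimes correspond to convergence and divergence of the series of hit
probabilities. When the series converges, the noisy and noise-free gaps are
asymptotically equal on almost every sample path.

\end{document}
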